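\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\In}{\mathbf{I}_n}
\newcommand{\Lloc}{L^2_{\mathrm{loc}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A least trace argument for discounted LQ control\\
of mean-field switching diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
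\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Ding, Li, Lv and Xu on
infinite horizon discounted linear-quadratic (LQ) control of conditional
mean-field switching diffusions. The assumptions are theirs: an explicit lower
bound on the discount rate, positive semi-definite state weights, and a
positive definite control weight. The conclusion is that two algebraic Riccati
equations (AREs) have unique positive semi-definite solutions, which give the
minimal cost and the optimal feedback. We solve both AREs at once by choosing a
positive semi-definite supersolution of least trace. An explicit matrix
integral shows that a nonzero residual would allow the trace to be lowered.
No iteration, Lyapunov equation, differential Riccati equation, duality or
fixed point theorem is used. The state estimate, the admissibility and
optimality of the feedback, and the uniqueness assertions all follow from one
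It\^o identity.
\end{abstract}

\section{Introduction}

A mean-field switching diffusion describes one member of a large population
whose common environment is a Markov chain. By the law of large numbers of
Nguyen et al.\ \cite{NYH}, the population enters the limiting dynamics through
the conditional mean of the state given the chain. Ding et al.\ \cite{DLLX}
studied the discounted linear-quadratic (LQ for short) control of such a system
on an infinite horizon. Their main result \cite[Theorems 5.2, 5.3 and 6.1]{DLLX}
assumes a lower bound on the discount rate and the usual signs of the weights;
see \eqref{H1}--\eqref{H2} below. It states that two algebraic Riccati
equations (AREs for short) are uniquely solvable, and that their solutions
determine the minimal cost and an optimal feedback. Here solutions must be
understood as \emph{positive semi-definite} ones; see Example \ref{ex:sign}.

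The main difficulty is to solve the AREs, and several methods are available.
The first is the \emph{iteration of Lyapunov equations} of Kleinman
\cite{Kleinman} and Wonham \cite{Wonham} (see also Damm and Hinrichsen
\cite{DH}), which is the one followed in \cite{DLLX}. It requires a solvability
theory for Lyapunov equations, a proof that every iterate remains stabilizing
(see Example \ref{ex:iteration}), and a monotone passage to the limit.
The second is the \emph{long horizon limit} of differential Riccati equations.
Mei et al.\ \cite{MWY} used it for stabilizable conditional mean-field systems
with positive definite weights, and Mei et al.\ \cite{MWWY} went on to
indefinite weights. It requires the finite horizon theory and a convergence
argument. The third is \emph{semidefinite programming}. For systems without
mean-field terms, Ait Rami and Zhou \cite{AZ} and Li et al.\ \cite{LZA}
maximized the trace over subsolutions and used duality to obtain the equation.

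Among more recent works, Wei and Xu \cite{WX} treated infinite horizon
conditional mean-field problems by forward-backward equations, Ding et al.\
\cite{DWXZ} derived coupled AREs from closed-loop solvability by dynamic
programming, and Wu and Lin \cite{WL} solved the deterministic ARE by nonlinear
Perron--Frobenius theory under controllability and observability.

In this paper, we prove the theorem of \cite{DLLX} under its original
assumptions and without any of these methods. The simplification has two parts:
\begin{itemize}
\item A positive semi-definite supersolution of \emph{least trace} solves both
AREs (Theorem \ref{thm:existence}). The proof uses only the existence of a
minimum on a compact set and the derivative of a matrix exponential. The
stability of a feedback is never in question.
\item \emph{One identity} (Lemma \ref{lem:identity}) gives the rest. Applied to
multiples of the identity matrix, it bounds the state. Applied to a solution of
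the AREs, it gives admissibility, optimality and uniqueness
(Theorem \ref{thm:main}).
\end{itemize}

Several ingredients are borrowed. Taking an extremal supersolution is the idea
of Perron \cite{Perron} and Tarski \cite{Tarski}. Freezing the feedback and
splitting the equation into a Lyapunov part and a positive part go back to
\cite{Kleinman,Wonham}, and our perturbation is their correction step with the
time integral cut off. Theorems that pass from a Riccati inequality to a
Riccati equation are also known; see Dragan et al.\ \cite{DFHM} and, in
discrete time, Chiang \cite{Chiang}. The decomposition into mean and
fluctuation is taken from Yong \cite{Yong} and \cite{MWY,DLLX}, and
verification by completing squares is classical. What we have not seen
elsewhere is the combination of the least trace with the truncated step, which
removes both the stability analysis and the approximating sequence.

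Section \ref{sec:problem} sets up the problem, and Section \ref{sec:SDE} treats
the state equation and the basic identity. The AREs are obtained in Section
\ref{sec:ARE} and solved in Section \ref{sec:solv}. Section \ref{sec:verif}
proves the main theorem. Sections \ref{sec:examples} and \ref{sec:concl}
contain two examples and some final comments.

\section{Problem formulation}\label{sec:problem}

We write $\mathbb{S}^n$ for the symmetric $(n\times n)$ matrices with their
usual order, and $\In$ for the identity matrix. Let $W$ be a one-dimensional
Brownian motion, and let $\alpha$ be an independent Markov chain on
$\cM=\{1,\dots,M\}$ with generator $(\lambda_{ij})$. Thus $\lambda_{ij}\ge0$
for $j\ne i$, and $\sum_j\lambda_{ij}=0$. The augmented filtrations of $\alpha$
and $(W,\alpha)$ are $(\cF^\alpha_t)$ and $(\cF_t)$, and processes are taken to
be progressively measurable. Fix $r>0$. A process $\varphi$ belongs to $\Lloc$
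if $E\int_0^T|\varphi|^2\dd t<\infty$ for every $T$, and to $L^{2,r}$ if
$E\int_0^\infty e^{-rt}|\varphi|^2\dd t<\infty$. We put
$\widehat\varphi(t)=E[\varphi(t)\mid\cF^\alpha_t]$.

The state $X(t)\in\mathbb{R}^n$ and the control $u(t)\in\mathbb{R}^k$ are
related by the stochastic differential equation (SDE for short)
\begin{equation}\label{state}
\left\{
\begin{aligned}
\dd X&=(AX+\widehat A\widehat X+Bu)\dd t+(CX+\widehat C\widehat X+Du)\dd W,\\
X(0)&=x,\quad \alpha(0)=i.
\end{aligned}
\right.
\end{equation}
For $0<T\le\infty$, let
\begin{equation}\label{cost}
J_T(x,i;u)=\frac12E\int_0^Te^{-rt}\Big(\langle QX,X\rangle
+\langle\widehat Q\widehat X,\widehat X\rangle+\langle Ru,u\rangle\Big)\dd t.
\end{equation}
Here $A,\widehat A,B,C,\widehat C,D,Q,\widehat Q,R$ are given matrix functions
on $\cM$, the last three being symmetric. Functions on $\cM$ are evaluated at
$\alpha(t)$ in stochastic formulas and at $i$ in algebraic ones, unless an
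argument is shown. The problem is to minimize $J=J_\infty$ over the
\emph{admissible} controls $u\in L^{2,r}$.

The assumptions of \cite{DLLX} are that, for every $i\in\cM$,
\begin{equation}\label{H1}\tag{H1}
\left\{
\begin{aligned}
\Gamma_1&\doteq r\In-(A+A^\top+C^\top C)>0,\\
\Gamma_2&\doteq r\In-(A+\widehat A)-(A+\widehat A)^\top>0,
\end{aligned}
\right.
\end{equation}
and
\begin{equation}\label{H2}\tag{H2}
Q\ge0,\qquad\widehat Q\ge0,\qquad R>0.
\end{equation}

As in \cite{MWY}, an index $\ell\in\{1,2\}$ distinguishes the fluctuation from
the conditional mean. For a process $\varphi\in\Lloc$ and for $\Lambda=A,C,Q$,
set
\[
\varphi_1=\varphi-\widehat\varphi,\quad\varphi_2=\widehat\varphi,
\qquad\Lambda_1=\Lambda,\quad\Lambda_2=\Lambda+\widehat\Lambda.
\]
Since $\varphi_1(t)$ has conditional mean zero given $\cF^\alpha_t$, every
symmetric matrix function $Z$ on $\cM$ satisfies
\begin{equation}\label{orth}
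E\langle Z\varphi,\varphi\rangle
=E\langle Z\varphi_1,\varphi_1\rangle+E\langle Z\varphi_2,\varphi_2\rangle
\qquad\text{for a.e. }t.
\end{equation}

Finally, a \emph{family} is a collection $P=(P_\ell(i))$ of $2M$ matrices of
size $n\times n$, indexed by $\ell\in\{1,2\}$ and $i\in\cM$. Products,
transposes, exponentials and inequalities of families are taken separately at
each $(\ell,i)$, and $\tr P=\sum_{\ell,i}\tr P_\ell(i)$. In particular, $P\ge0$
means that every $P_\ell(i)$ is symmetric and positive semi-definite.

\section{Conditional mean-field SDEs}\label{sec:SDE}

We use two textbook facts (see Yong and Zhou \cite{YZ} and Yin and Zhu
\cite{YinZhu}). Let $f,g\in\Lloc$. First, the ordinary linear SDE
$\dd Y=(AY+f)\dd t+(CY+g)\dd W$ with $Y(0)=y\in\mathbb{R}^n$ has a unique
solution, and $E\sup_{t\le T}|Y(t)|^2<\infty$ for finite $T$. Second, if
$\dd Y=f\dd t+g\dd W$, $Y(0)=y$ and $Z:\cM\to\mathbb{S}^n$, then It\^o's formula
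gives
\begin{equation}\label{ito}
\begin{aligned}
&e^{-rT}E\langle Z(\alpha(T))Y(T),Y(T)\rangle-\langle Z(i)y,y\rangle\\
&\quad=E\int_0^Te^{-rt}\Big(2\langle ZY,f\rangle+\langle Zg,g\rangle
+\Big\langle\Big[\sum_j\lambda_{\alpha(t),j}Z(j)-rZ\Big]Y,Y\Big\rangle\Big)\dd t.
\end{aligned}
\end{equation}
The martingale terms have mean zero because $g\in\Lloc$ and
$\sup_{t\le T}|Y(t)|$ is square integrable.

\begin{lemma}\label{lem:state}
For arbitrary coefficients and any $u\in\Lloc$, equation \eqref{state} has a
unique solution $X\in\Lloc$. With $\sigma=CX+\widehat C\widehat X+Du$, it
satisfies
\begin{equation}\label{split}
\begin{aligned}
\dd X_1&=(A_1X_1+Bu_1)\dd t+\sigma\dd W,&\quad X_1(0)&=0,\\
\dd X_2&=(A_2X_2+Bu_2)\dd t,&X_2(0)&=x.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
By the independence of $W$ and $\alpha$, we have
$\widehat\varphi(t)=E[\varphi(t)\mid\cF^\alpha_\infty]$, and $W$ remains a
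Brownian motion for $(\cF_t\vee\cF^\alpha_\infty)$. Conditioning on
$\cF^\alpha_\infty$ therefore turns $\dd Y=f\dd t+g\dd W$, with $f,g\in\Lloc$,
into $\dd\widehat Y=\widehat f\dd t$.

Let $m$ solve the pathwise linear equation $\dot m=A_2m+B\widehat u$, $m(0)=x$.
By conditioning, any solution of \eqref{state} has $\widehat X=m$. It is thus
the unique solution $X$ of the ordinary SDE obtained by writing $m$ for
$\widehat X$ in \eqref{state}. Conversely, for this $X$, conditioning shows
that $z=\widehat X-m$ satisfies $\dot z=Az$, $z(0)=0$. Hence $\widehat X=m$ and
$X$ solves \eqref{state}. Subtracting the equation of $m$ gives \eqref{split}.
\end{proof}

For a symmetric family $P$, define the quadratic forms in
$(y,v)\in\mathbb{R}^n\times\mathbb{R}^k$
\begin{equation}\label{H}
\begin{aligned}
H_{\ell,i}(P;y,v)={}&2\langle P_\ell y,A_\ell y+Bv\rangle
+\langle P_1(C_\ell y+Dv),C_\ell y+Dv\rangle\\
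&+\Big\langle\Big[Q_\ell+\sum_j\lambda_{ij}P_\ell(j)-rP_\ell\Big]y,y\Big\rangle
+\langle Rv,v\rangle,
\end{aligned}
\end{equation}
and, along a state process, put
$V_P(T)=e^{-rT}\sum_\ell E\langle P_\ell(\alpha(T))X_\ell(T),X_\ell(T)\rangle$.

\begin{lemma}\label{lem:identity}
For every symmetric family $P$, every $u\in\Lloc$ and every finite $T$,
\begin{equation}\label{identity}
V_P(T)+2J_T(x,i;u)=\langle P_2(i)x,x\rangle
+\sum_{\ell=1}^2E\int_0^Te^{-rt}H_{\ell,\alpha(t)}(P;X_\ell,u_\ell)\dd t.
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{ito} to $(Z,Y)=(P_\ell,X_\ell)$ for $\ell=1,2$, using
\eqref{split}, and add $2J_T$ to the sum. Then split
$E\langle P_1\sigma,\sigma\rangle$, $E\langle QX,X\rangle$ and
$E\langle Ru,u\rangle$ by \eqref{orth}, noting that
$\sigma_\ell=C_\ell X_\ell+Du_\ell$.
\end{proof}

\begin{proposition}\label{prop:bound}
Assume \eqref{H1}--\eqref{H2}. There are a family $P^0\ge0$ and a constant $K$
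such that
\begin{equation}\label{barrier}
H_{\ell,i}(P^0;y,v)\le-|y|^2+K|v|^2\qquad\text{for all }\ell,i,y,v.
\end{equation}
Moreover, $X\in L^{2,r}$ for every admissible control.
\end{proposition}

\begin{proof}
Take $P^0_1(i)=a\In$ and $P^0_2(i)=b\In$. Since $\sum_j\lambda_{ij}=0$, the
forms $H_{1,i}(P^0;y,0)$ and $H_{2,i}(P^0;y,0)$ have the matrices
\[
Q_1-a\Gamma_1\qquad\text{and}\qquad Q_2+aC_2^\top C_2-b\Gamma_2.
\]
Choose first $a>0$ and then $b>0$ so large that both are at most $-2\In$ for
every $i$. Young's inequality for the terms bilinear in $(y,v)$ gives
\eqref{barrier}. For $P=P^0$ the left side of \eqref{identity} is nonnegative,
so \eqref{barrier} and \eqref{orth} yield
\[
E\int_0^Te^{-rt}|X|^2\dd t\le b|x|^2+KE\int_0^Te^{-rt}|u|^2\dd t.
\]
Now let $T\to\infty$.
\end{proof}

\section{Derivation of the algebraic Riccati equations}\label{sec:ARE}

Assume \eqref{H2}. For a family $P\ge0$, set
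\begin{equation}\label{gain}
\widetilde R=R+D^\top P_1D>0,\qquad
S_\ell=B^\top P_\ell+D^\top P_1C_\ell,\qquad
\Theta_\ell=-\widetilde R^{-1}S_\ell.
\end{equation}
The terms of \eqref{H} that contain $v$ add up to
$2\langle S_\ell y,v\rangle+\langle\widetilde Rv,v\rangle$. Hence
\begin{equation}\label{square}
H_{\ell,i}(P;y,v)=\langle\cR(P)_\ell(i)\,y,y\rangle
+|\widetilde R^{1/2}(v-\Theta_\ell y)|^2,
\end{equation}
where $\cR(P)$ is the family
\[
\cR(P)_\ell(i)=P_\ell A_\ell+A_\ell^\top P_\ell+C_\ell^\top P_1C_\ell+Q_\ell
-S_\ell^\top\widetilde R^{-1}S_\ell+\sum_j\lambda_{ij}P_\ell(j)-rP_\ell.
\]
The two AREs are the components $\ell=1,2$ of
\begin{equation}\label{ARE}
\cR(P)=0,
\end{equation}
and the associated feedback is
\begin{equation}\label{feedback}
u=\Theta_1(X-\widehat X)+\Theta_2\widehat X.
\end{equation}

\begin{remark}
Our $P_1,P_2,S_1,S_2$ are $P,\widetilde P,S,\widetilde S$ in \cite{DLLX}. The
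system \eqref{ARE} consists of equations (28) and (30) there, and
\eqref{feedback} is the control (24) there. The first ARE involves only $P_1$,
and it does not contain $\widehat A,\widehat C,\widehat Q$.
\end{remark}

\section{Solvability of the algebraic Riccati equations}\label{sec:solv}

Consider the set of positive semi-definite \emph{supersolutions}
\[
\cK=\{P\ge0:\ \cR(P)\le0\}.
\]

\begin{theorem}\label{thm:existence}
Assume \eqref{H1}--\eqref{H2}. Then $\cK$ has an element of least trace, and
any such element solves \eqref{ARE}.
\end{theorem}

\begin{proof}
By \eqref{barrier} and \eqref{square} with $v=0$, we have $P^0\in\cK$. Since
$\widetilde R\ge R>0$, the map $\cR$ is continuous on $\{P\ge0\}$. Thus
$\{P\in\cK:\tr P\le\tr P^0\}$ is nonempty and compact, and a minimizer exists.

Let $P$ be a minimizer, let $N=-\cR(P)\ge0$, and keep the gains $\Theta_\ell$
of this $P$ fixed. Put
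$F_\ell(i)=A_\ell+B\Theta_\ell+\frac12(\lambda_{ii}-r)\In$. For symmetric
families $Z$, define
\begin{gather*}
\cL Z=F^\top Z+ZF,\qquad\cT Z=\int_0^1e^{sF^\top}Ze^{sF}\dd s,\\
\cG(Z)_\ell(i)=Q_\ell+\Theta_\ell^\top R\Theta_\ell
+(C_\ell+D\Theta_\ell)^\top Z_1(C_\ell+D\Theta_\ell)
+\sum_{j\ne i}\lambda_{ij}Z_\ell(j).
\end{gather*}
Both $\cT$ and $\cG$ preserve order, and $\cG(P)\ge0$. By \eqref{H}, the forms
$y\mapsto H_{\ell,i}(Z;y,\Theta_\ell y)$ have the matrices $\cL Z+\cG(Z)$. So
\eqref{square}, applied to $Z$, gives
\begin{equation}\label{frozen}
\cR(Z)\le\cL Z+\cG(Z)\quad\text{for }Z\ge0,\qquad\text{with equality for }Z=P.
\end{equation}
Also, integrating the derivative of $s\mapsto e^{sF^\top}Ze^{sF}$ gives
\begin{equation}\label{ftc}
\cL\cT Z=\cT\cL Z=e^{F^\top}Ze^{F}-Z\ge-Z\qquad\text{for }Z\ge0.
\end{equation}

We claim that $P-\cT N\in\cK$. The equality in \eqref{frozen} shows that
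$0\le N\le-\cL P$. Applying $\cT$ and then \eqref{ftc}, we get
\[
0\le\cT N\le-\cT\cL P\le P.
\]
Thus $0\le P-\cT N\le P$. By \eqref{frozen}, the monotonicity of $\cG$, and
\eqref{ftc} again,
\[
\cR(P-\cT N)\le\cL P-\cL\cT N+\cG(P)=-N-\cL\cT N\le0.
\]
This proves the claim. Minimality now forces $\tr\cT N=0$. The function
$s\mapsto\tr(e^{sF^\top}Ne^{sF})$ is continuous and nonnegative, so it vanishes
at $s=0$. Hence $N=0$.
\end{proof}

\section{Verification for optimality}\label{sec:verif}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Assume \eqref{H1}--\eqref{H2}. The first ARE in \eqref{ARE} has a unique
positive semi-definite solution $P_1$, and with this $P_1$ the second ARE has a
unique positive semi-definite solution $P_2$. For every $(x,i)$, the feedback
\eqref{feedback} defines an admissible control $u^*$. It is the unique optimal
control, and
\[
J(x,i;u^*)=\tfrac12\langle P_2(i)x,x\rangle.
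\]
\end{theorem}

\begin{proof}
Let $P\ge0$ be any solution of \eqref{ARE}; one exists by Theorem
\ref{thm:existence}. For $u\in\Lloc$ with state $X$, put
$w=u-\Theta_1X_1-\Theta_2X_2$, so that $w_\ell=u_\ell-\Theta_\ell X_\ell$.
By \eqref{square} and \eqref{orth}, the identity \eqref{identity} becomes
\begin{equation}\label{finite}
V_P(T)+2J_T(x,i;u)=\langle P_2(i)x,x\rangle
+E\int_0^Te^{-rt}\langle\widetilde Rw,w\rangle\dd t.
\end{equation}

\emph{Admissibility.} Substituting \eqref{feedback} in \eqref{state} gives an
equation of the same form, with zero control and with
$A,\widehat A,C,\widehat C$ replaced by
\[
A+B\Theta_1,\quad\widehat A+B(\Theta_2-\Theta_1),\quad
C+D\Theta_1,\quad\widehat C+D(\Theta_2-\Theta_1).
\]
By Lemma \ref{lem:state}, there is therefore exactly one $u^*\in\Lloc$ with
$w=0$. Since $V_P\ge0$, \eqref{finite} gives
$2J_T(x,i;u^*)\le\langle P_2(i)x,x\rangle$ for all $T$. By \eqref{H2}, it
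follows that $u^*\in L^{2,r}$.

\emph{Optimality.} Let $u$ be admissible. By Proposition \ref{prop:bound},
$V_P$ is integrable on $[0,\infty)$, so it tends to zero along some sequence
$T\to\infty$. Monotone convergence in \eqref{finite} gives
\begin{equation}\label{infinite}
2J(x,i;u)=\langle P_2(i)x,x\rangle
+E\int_0^\infty e^{-rt}\langle\widetilde Rw,w\rangle\dd t.
\end{equation}
As $\widetilde R>0$, the minimal cost is $\frac12\langle P_2(i)x,x\rangle$. It
is attained exactly when $w=0$, that is, when $u=u^*$.

\emph{Uniqueness.} We have shown that the minimal cost determines $P_2$ for
every solution $P\ge0$. Now let $P_1\ge0$ be any solution of the first ARE.
Then $(P_1,P_1)$ solves \eqref{ARE} for the problem in which
$\widehat A,\widehat C,\widehat Q$ are replaced by zero. That problem also
satisfies \eqref{H1}--\eqref{H2}, because $r\In-A-A^\top\ge\Gamma_1>0$. Its
minimal cost therefore determines $P_1$.
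\end{proof}

\begin{remark}
The derivation of \eqref{infinite} does not use the sign of $P$. It is valid
for every symmetric solution of \eqref{ARE} with $\widetilde R>0$. The feedback
of such a solution is thus optimal whenever it is admissible.
\end{remark}

\section{Examples}\label{sec:examples}

The following examples are not part of the proof. The first concerns the
statement of the theorem, and the second concerns the work that the least trace
argument saves.

\begin{example}\label{ex:sign}
Theorem 6.1 of \cite{DLLX} does not name the class of solutions. We have read
it in the positive semi-definite class of Theorems 5.2 and 5.3 there, and it is
false for arbitrary symmetric solutions. Let $n=k=M=1$, $r=B=R=1$ and $Q=2$,
with all other coefficients zero. Then \eqref{H1}--\eqref{H2} hold,
$\widetilde R=1$, and \eqref{ARE} reads $2-P_\ell-P_\ell^2=0$. The roots are $1$
and $-2$. For $x\ne0$, the root $-2$ would give a negative minimal cost, and
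its feedback $u=2X=2xe^{2t}$ is not admissible.
\end{example}

\begin{example}\label{ex:iteration}
Condition \eqref{H1} is not inherited by the iterates of the Lyapunov scheme.
Let $n=2$, $k=M=1$, $r=R=1$, and
\[
B=\begin{pmatrix}1\\0\end{pmatrix},\qquad
Q=\begin{pmatrix}1&2\\2&4\end{pmatrix},
\]
with all other coefficients zero. The first iterate in the proof of
\cite[Theorem 5.2]{DLLX} is $Q$, with gain $\Theta=-B^\top Q$. The matrix
\[
r\mathbf{I}_2-B\Theta-(B\Theta)^\top=\begin{pmatrix}3&2\\2&1\end{pmatrix}
\]
is indefinite, so \cite[Lemma 5.1]{DLLX} does not apply as stated at the next
step. The usual remedy is to prove that lemma under mean-square stability and
to show by induction that stability persists. Theorem \ref{thm:existence} needs
neither step, because $\cT$ is defined and \eqref{ftc} holds for every $F$.
\end{example}

\section{Concluding remarks}\label{sec:concl}

Under \eqref{H1}--\eqref{H2}, the discounted problem has been solved by one
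finite dimensional minimization and one It\^o identity. Assumption \eqref{H1}
enters Theorem \ref{thm:existence} only to provide an element of $\cK$. The
same proof therefore shows that, under \eqref{H2} alone, $\cR(P)=0$ has a
positive semi-definite solution if and only if $\cR(P)\le0$ has one.

The adjoint backward equation, which is used in \cite{DLLX} to find the form of
the AREs, plays no role here, and we have not reproved its well-posedness.
The least trace argument also says nothing about the convergence of the
numerical scheme in that paper.

\end{document}
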